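\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Ex}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\mx}{\mathrm{max}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{A Short Proof of the Quality--Backlog Trade-off\\ for the Separable Quadratic Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless devices choose formats in which to report random events, and forward the reports to a receiver over at most two hops. Supittayapornpong and Neely showed that their separable quadratic policy brings the average information quality within $O(1/V)$ of optimal with average backlog $O(V)$, where $V$ is a control parameter. Their proof imports a theorem on the existence of nearly optimal stationary randomized policies. This paper obtains both bounds, with the same constants, without that theorem. The expected value of the policy's own one-slot problem is shown directly to dominate the quality of every stabilizing policy, and a telescoping sum finishes the proof. No outside result is used. An example identifies a modeling convention that the original statement needs.
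\end{abstract}

\section{Introduction}
This paper revisits the format selection and routing problem of Supittayapornpong and Neely \cite{SN}. Better reports need more bits, so a network must balance information quality against congestion. The \emph{quadratic policy} of \cite{SN} does so by minimizing, on every slot, a sum of squares minus a weighted reward. Its main guarantee \cite[Theorem 2]{SN} is an $[O(1/V),O(V)]$ trade-off between lost quality and backlog.

The proof in \cite{SN} follows the drift-plus-penalty method \cite{GNT,Book}. It compares the policy with a nearly optimal \emph{$\omega$-only} policy, that is, a stationary randomized rule that ignores the queues. The existence of that rule is the substantial step, and it is quoted from \cite{Book}. To establish it, one passes from strong stability to mean rate stability, samples a stabilizing policy at a random time, and takes the conditional law of its action given the network state \cite{Cap}. The measure theory behind such characterizations is studied in \cite{Meas}. The algebra of \cite{SN} can be shortened by treating the policy as an approximate max-weight rule, as in \cite{Book}, but the existence theorem is still needed. The simplified analysis in \cite{Simple} also quotes it.

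The closest argument to the one below is that of Huang and Neely \cite{HN}, who bound the drift of max-weight by a dual function evaluated at the current backlog. That idea is borrowed here; see also \cite{Rib}. They connect the dual function to the optimum through a convexified static problem, Carath\'eodory's theorem and the absence of a duality gap. Only one inequality is needed, however, and it can be read from the queue equations: a policy that earned more than the dual value at some fixed prices would have a priced backlog tending to infinity. This is weak duality applied to the competing policy itself, as is done for the offline optimum in online allocation \cite{BLM}.

The ingredients are therefore known, and the paper contributes the following. (i) They are combined into a complete proof of \cite[Theorem 2]{SN} that constructs no optimal stationary policy or static problem, and has no convexity or compactness argument. (ii) The original constants are obtained for every horizon, and the competing policies may even know the future. (iii) The treatment of links that are scheduled but have nothing to send is made explicit, and is shown to matter.

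Sec.~\ref{sec:model} recalls the model and Sec.~\ref{sec:alg} the policy. The whole proof consists of Lemma~\ref{lem:drift} and Sec.~\ref{ssec:perf}. Sec.~\ref{sec:example} gives the example for (iii), and Sec.~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}
There are $N$ devices and one receiver, and time is slotted. The events and channel states of slot $t$ form a vector $\omega(t)$, i.i.d.\ over $t\in\{0,1,\dots\}$ with an arbitrary distribution. Write $[z]^+=\max[z,0]$.

\subsection{Format Selection}
Device $n$ picks one of finitely many formats. Together with $\omega(t)$, the format determines a reward $r_n\in[0,r_n^\mx]$ and a data size $d_n\in\{0,1,\dots,d_n^\mx\}$. A blank format with $r_n=d_n=0$ is always available. The total quality is $y=\sum_n r_n$, and $y^\mx=\sum_n r_n^\mx$.

\subsection{Routing and Scheduling}
Device $n$ has an input queue $K_n$, an uplink queue $Q_n$ and a relay queue $J_n$. It is convenient to view each scheduled amount as a flow on an arc:
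\[
\text{outside}\xrightarrow{\,d_n\,}K_n,\qquad
K_n\xrightarrow{\,s_n^{q}\,}Q_n,\qquad
K_n\xrightarrow{\,s_n^{j}\,}J_n,\qquad
J_n\xrightarrow{\,a_{nm}\,}Q_m\ \ (m\ne n),\qquad
Q_n\xrightarrow{\,u_n\,}\text{outside}.
\]
The internal moves satisfy $s_n^q\in\{0,\dots,s_n^{q,\mx}\}$ and $s_n^j\in\{0,\dots,s_n^{j,\mx}\}$. The vectors $(u_n)$ and $(a_{nm})$ are chosen from sets $\mathcal U_{\omega(t)}$ and $\mathcal A_{\omega(t)}$, with entries in $[0,u_n^\mx]$ and $[0,a_{nm}^\mx]$. An \emph{action} $\alpha$ lists the formats and all these amounts, and $\Phi_\omega$ is the set of actions available in state $\omega$.

With all right-hand sides evaluated on slot $t$, the queues obey
\begin{equation}
\label{eq:dyn}
\begin{aligned}
K_n(t+1)&=[K_n-s_n^q-s_n^j]^++d_n,\\
J_n(t+1)&=\textstyle[J_n-\sum_m a_{nm}+\tilde s_n^j]^+,\\
Q_n(t+1)&=\textstyle[Q_n-u_n+\tilde s_n^q]^++\sum_m\tilde a_{mn}.
\end{aligned}
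\end{equation}
A tilde marks an \emph{actual} amount. It lies between zero and the scheduled amount, and
\[
\tilde d_n=d_n,\quad
\tilde s_n^q+\tilde s_n^j=\min[K_n,s_n^q+s_n^j],\quad
\textstyle\sum_m\tilde a_{nm}=\min[J_n+\tilde s_n^j,\sum_m a_{nm}],\quad
\tilde u_n=\min[Q_n+\tilde s_n^q,u_n].
\]
Thus each queue changes by its actual inflow minus its actual outflow.

Index the $3N$ queues by $i$, and let $\Theta(t)=(\Theta_i(t))$ be the backlog vector, with $\Theta(0)$ fixed. Let $x_e\in[0,x_e^\mx]$ be the amount scheduled on arc $e$, and write $e\sim i$ if $e$ enters or leaves $i$. Let $I_i$ and $O_i$ be the total scheduled inflow and outflow of queue $i$, and put $b_i=I_i-O_i$. Each line of \eqref{eq:dyn} implies
\begin{equation}
\label{eq:upper}
0\le\Theta_i(t+1)\le[\Theta_i(t)-O_i]^++I_i .
\end{equation}
We write $y(\alpha)$ and $b(\alpha)$, leaving the dependence on $\omega$ implicit.

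\subsection{Stochastic Network Optimization}
\label{ssec:opt}
A policy is \emph{strongly stable} if $\limsup_{t}\frac1t\sum_{\tau<t}\sum_i\Ex{\Theta_i(\tau)}<\infty$. Its average quality is $\bar y=\liminf_{t}\frac1t\sum_{\tau<t}\Ex{y(\tau)}$. Let $y^\opt$ be the supremum of $\bar y$ over strongly stable policies. These competing policies may be understood in either of two usual ways, and both are covered.
\begin{itemize}
\item[(S)] \emph{Scheduled amounts count.} Their queues follow \eqref{eq:dyn} with the tildes erased, as if shortfalls were padded with null data. The sets $\mathcal U_\omega$ and $\mathcal A_\omega$ are arbitrary.
\item[(A)] \emph{Actual amounts count.} Their queues follow \eqref{eq:dyn} as written, and relay links can be switched off: replacing entries of a vector in $\mathcal A_\omega$ by zero gives a vector in $\mathcal A_\omega$.
\end{itemize}
The existence theorem quoted in \cite{SN} balances scheduled amounts, which corresponds to (S). The link rates specified for its simulation also satisfy the condition in (A). If actual amounts count and $\mathcal A_\omega$ is unrestricted, the quality guarantee is false (Sec.~\ref{sec:example}). The quadratic policy itself may run with or without padding, since its analysis uses only \eqref{eq:upper}.

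\section{Dynamic Algorithm}
\label{sec:alg}
\subsection{Lyapunov Optimization}
Define
\[
L(\theta)=\frac12\sum_i\theta_i^2,\qquad
E=\frac12\sum_i\Bigl(\sum_{e\sim i}x_e^\mx\Bigr)^2,\qquad
R(\alpha)=\frac12\sum_i\sum_{e\sim i}\bigl[(x_e^\mx)^2-x_e^2\bigr]\ge0 .
\]
The constant $E$ is the one so named in \cite{SN}. The next lemma is the usual drift estimate \cite{GNT}, with the term $R$ retained.

\begin{lemma}
\label{lem:drift}
If action $\alpha$ is taken on slot $t$, then
\[
L(\Theta(t+1))-L(\Theta(t))\le\Theta(t)\cdot b(\alpha)+E-R(\alpha).
\]
\end{lemma}
\begin{IEEEproof}
Squaring \eqref{eq:upper} gives
\[
\Theta_i(t+1)^2\le(\Theta_i(t)-O_i)^2+2\Theta_i(t)I_i+I_i^2
\le\Theta_i(t)^2+2\Theta_i(t)b_i+(I_i+O_i)^2 .
\]
Sum over $i$ and halve. It remains to note that
\[
E-\frac12\sum_i(I_i+O_i)^2=\frac12\sum_i\sum_{e,e'\sim i}\bigl(x_e^\mx x_{e'}^\mx-x_ex_{e'}\bigr)\ge R(\alpha),
\]
because all terms are nonnegative and those with $e=e'$ add up to $R(\alpha)$.
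\end{IEEEproof}

\subsection{Quadratic Policy}
Fix $V>0$. In arc notation, the policy of \cite[Definition 3]{SN} reads as follows.

\begin{definition}
On slot $t$, with $\theta=\Theta(t)$, the quadratic policy picks $\alpha\in\Phi_{\omega(t)}$ minimizing
\begin{equation}
\label{eq:policy}
\sum_i\Bigl[\sum_{e\text{ into }i}(\theta_i+x_e)^2+\sum_{e\text{ out of }i}(\theta_i-x_e)^2\Bigr]-2Vy(\alpha).
\end{equation}
\end{definition}

As in \cite{SN}, the definition presupposes a minimizer that is measurable in $(\theta,\omega)$. Ties may be broken in any causal way. Expanding the squares shows that \eqref{eq:policy} equals a function of $\theta$ alone minus $2W(\theta,\alpha)$, where
\[
W(\theta,\alpha)=Vy(\alpha)-\theta\cdot b(\alpha)+R(\alpha).
\]
Hence the policy maximizes $W$. For a deterministic vector $\theta\ge0$, denote the expected maximum by
\[
g(\theta)=\Ex{\max_{\alpha\in\Phi_{\omega(t)}}W(\theta,\alpha)}.
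\]
This number does not depend on $t$.

\section{Stability and Performance Bounds}
The backlog bound uses the slackness hypothesis of \cite{SN}.

\begin{assumption}
\label{ass:slack}
For some $\epsilon>0$, there is a possibly randomized action $\alpha^*\in\Phi_{\omega(t)}$, chosen from $\omega(t)$ alone, with $\Ex{b_i(\alpha^*)}\le-\epsilon$ for all $i$. Put $y^{(\epsilon)}=\Ex{y(\alpha^*)}$.
\end{assumption}

\subsection{Performance Analysis}
\label{ssec:perf}
\begin{theorem}
\label{thm:main}
For every $t\ge1$, the quadratic policy satisfies
\begin{equation}
\label{eq:quality}
\frac1t\sum_{\tau<t}\Ex{y(\tau)}\ge y^\opt-\frac EV-\frac{L(\Theta(0))}{Vt}.
\end{equation}
Under Assumption~\ref{ass:slack}, it also satisfies
\begin{equation}
\label{eq:backlog}
\frac1t\sum_{\tau<t}\sum_n\Ex{K_n(\tau)+Q_n(\tau)+J_n(\tau)}
\le\frac{E+V(y^\mx-y^{(\epsilon)})}{\epsilon}+\frac{L(\Theta(0))}{\epsilon t}.
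\end{equation}
\end{theorem}

Letting $t\to\infty$ gives \cite[Theorem 2]{SN} with the two explicit bounds derived there.

To begin the proof, note that Lemma~\ref{lem:drift} and the choice of action give
\[
Vy(\tau)\ge\max_{\alpha\in\Phi_{\omega(\tau)}}W(\Theta(\tau),\alpha)-E+L(\Theta(\tau+1))-L(\Theta(\tau)).
\]
All terms are bounded for each fixed $\tau$. Since $\omega(\tau)$ is independent of $\Theta(\tau)$, the maximum has expectation $\Ex{g(\Theta(\tau))}$. Summing over $\tau<t$ and using $L\ge0$ yields
\begin{equation}
\label{eq:master}
V\sum_{\tau<t}\Ex{y(\tau)}\ge\sum_{\tau<t}\Ex{g(\Theta(\tau))}-Et-L(\Theta(0)).
\end{equation}
It remains to bound $g$ from below. Because $R\ge0$, every deterministic $\theta\ge0$ and every random action $\alpha\in\Phi_{\omega(\tau)}$ satisfy
\begin{equation}
\label{eq:any}
g(\theta)\ge\Ex{Vy(\alpha)-\theta\cdot b(\alpha)}.
\end{equation}
Here $\alpha$ may depend on anything, including the past and the future. This freedom is what makes a stationary comparison policy unnecessary.

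\subsubsection{Quality of Information vs.\ $V$}
Fix $\theta\ge0$. Take any strongly stable policy, with actions $\hat\alpha(\tau)$, rewards $\hat y(\tau)$, queues $\hat\Theta(\tau)$ and average quality $\bar y$. On every slot,
\begin{equation}
\label{eq:priced}
\Ex{\theta\cdot\hat\Theta(\tau+1)-\theta\cdot\hat\Theta(\tau)}\ge V\Ex{\hat y(\tau)}-g(\theta).
\end{equation}
Under (S), this is \eqref{eq:any} with $\alpha=\hat\alpha(\tau)$, since $[z]^+\ge z$ gives $\hat\Theta(\tau+1)-\hat\Theta(\tau)\ge b(\hat\alpha(\tau))$.

Under (A), let $c_e$ be the value of $\theta$ at the head of $e$ minus its value at the tail, with value zero outside. Obtain $\alpha$, with flows $x_e$, from $\hat\alpha(\tau)$ by switching off the internal and relay arcs that have $c_e>0$. This action is feasible and earns $\hat y(\tau)$. The competitor's actual flows $\tilde x_e$ satisfy $c_e\tilde x_e\ge c_ex_e$ on every arc: admission arcs have $\tilde x_e=x_e$, switched-off arcs have $c_e>0=x_e$, and all others have $c_e\le0$ and $\tilde x_e\le x_e$. Summing over arcs gives $\theta\cdot(\hat\Theta(\tau+1)-\hat\Theta(\tau))\ge\theta\cdot b(\alpha)$, so \eqref{eq:any} again gives \eqref{eq:priced}.

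Adding \eqref{eq:priced} over $\tau<t$ shows that
\[
\Ex{\theta\cdot\hat\Theta(t)}\ge t\Bigl(\frac Vt\sum_{\tau<t}\Ex{\hat y(\tau)}-g(\theta)\Bigr).
\]
If $V\bar y>g(\theta)$, the right side tends to infinity, contradicting strong stability. Therefore
\begin{equation}
\label{eq:weak}
g(\theta)\ge Vy^\opt\qquad\text{for all }\theta\ge0 .
\end{equation}
Inserting \eqref{eq:weak} in \eqref{eq:master} proves \eqref{eq:quality}.

\subsubsection{Total Queue Backlog vs.\ $V$}
Taking $\alpha=\alpha^*$ in \eqref{eq:any} gives $g(\theta)\ge Vy^{(\epsilon)}+\epsilon\sum_i\theta_i$. Inserting this in \eqref{eq:master}, whose left side is at most $Vty^\mx$, proves \eqref{eq:backlog} and the theorem. \hfill$\blacksquare$

\medskip
\emph{Remark.} Conventions (S) and (A) lose no case to which the original argument applies. For a benchmark $y^*$, that argument needs, for every $\delta>0$, an $\omega$-only action with $\Ex{y}\ge y^*-\delta$ and $\Ex{b_i}\le\delta$ for all $i$.\footnote{The reward inequality in \cite[Theorem 1]{SN} is printed in the direction suited to minimization. The direction stated here is the one its proof needs.} Whenever such actions exist, \eqref{eq:any} gives $g\ge Vy^*$ as $\delta\to0$, so \eqref{eq:quality} holds with $y^*$ in place of $y^\opt$.

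\subsection{Deterministic Bounds of Queue Lengths}
This subsection is not needed for Theorem~\ref{thm:main}. It shows that when links can be switched off, the $[O(1/V),O(V)]$ trade-off holds without Assumption~\ref{ass:slack}. The induction is that of \cite[Lemma 2]{SN}, but it avoids the closed-form decisions and the orthogonal channels used there.

\begin{lemma}
Suppose relay links can be switched off and the queues start empty. Put $M=\max_n(Vr_n^\mx+d_n^\mx)$. Under the quadratic policy, for all $n$ and $t$,
\[
K_n(t)\le M,\qquad J_n(t)\le M,\qquad Q_n(t)\le M+s_n^{q,\mx}+\textstyle\sum_m a_{mn}^\mx .
\]
\end{lemma}
\begin{IEEEproof}
Suppose the policy schedules $x_e>0$ from queue $i$ to queue $k$. Comparison with $x_e=0$ in \eqref{eq:policy} gives $(\theta_i-x_e)^2+(\theta_k+x_e)^2\le\theta_i^2+\theta_k^2$, that is,
\begin{equation}
\label{eq:downhill}
\theta_k+x_e\le\theta_i .
\end{equation}
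If $d_n\ge1$, comparison with the blank format gives $K_nd_n\le Vr_n$, so $K_n\le Vr_n^\mx$. By induction, $K_n\le M$ always. Then \eqref{eq:downhill} gives $J_n\le M$ always. It also shows that $Q_n$ receives data only on slots with $Q_n\le M$, which gives the last bound.
\end{IEEEproof}

\section{Example}
\label{sec:example}
This section shows why a convention was needed in Sec.~\ref{ssec:opt}. Let actual amounts count, and take two devices with empty initial queues and no randomness. Device 1 has one nonblank format, with $r_1=d_1=3$. Device 2 never has data of its own, so $K_2=J_2=0$. Let
\[
\mathcal U=\{0,1\}^2,\qquad (a_{12},a_{21})\in\{(0,0),(1,4)\},\qquad
s_1^{q,\mx}=s_2^{q,\mx}=2,\quad s_1^{j,\mx}=1,\quad s_2^{j,\mx}=4 .
\]
The two relay links cannot be switched off separately. Assumption~\ref{ass:slack} holds with $\epsilon=1/6$: use blank formats, $u_n=1$ and $s_n^j=0$, and schedule $s_1^q=s_2^q=1$ and the relay vector $(1,4)$ with probability $1/6$.

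A competitor can report on two slots out of three while always scheduling $s_1^q=s_1^j=u_1=u_2=1$ and the relay vector $(1,4)$. No data crosses from device 2 to device 1. Its queues are bounded and its average quality is $2$.

Now run the quadratic policy with any $V>0$. It reports if $K_1<V-\frac32$ and does not if $K_1>V-\frac32$. At most 3 units leave $K_1$ per slot. So $K_1$ is nondecreasing until it is at least $V-\frac32$, and afterwards stays in $[V-\frac92,V+\frac32]$. Inequality \eqref{eq:downhill} still holds on internal arcs, so $J_1$ and $Q_1$ never exceed the running maximum of $K_1$. In particular $J_1\le K_1+6$.

The difference $K_1-Q_1$ grows by at most 4 per slot. It does not grow when it is at least 4, since then $\tilde s_1^q=2$. Hence $K_1\le Q_1+8$ and $J_1\le Q_1+14$. Activating the relay would change \eqref{eq:policy} by $2(17+4Q_1+Q_2-J_1)>0$, so the relay is never used. The queues are bounded and at most one unit leaves the network per slot. Since reward equals admitted data, the average quality is at most $1$, and the gap to the competitor does not vanish as $V$ grows.

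\section{Conclusion}
\label{sec:concl}
Both guarantees of the quadratic policy come from one function, the expected value $g$ of its one-slot problem. Up to the constant $E$, the policy's weighted long-run reward is at least the average of $g$ along its own trajectory. Stability of a competitor bounds $g$ below by the competitor's weighted quality, and slackness makes $g$ grow linearly with the backlog. Neither step requires a description of the optimal policies.

\end{document}
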